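\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed PageRank on Undirected Graphs\\ by Pointer Jumping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das Sarma, Molla, Pandurangan and Upfal proved that, for a fixed reset probability $\eps$, all nodes of an undirected $n$-node network can estimate their PageRanks to any constant relative error, with high probability, in $O(\sqrt{\log n}/\eps)$ rounds. In their model a node may contact any node whose ID it knows, and their algorithm sends $O(\log^3 n)$ bits per link per round.

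We give a short, self-contained proof of this result by means of a simpler algorithm. Random walks that meet are allowed to merge. The walks then form a forest whose roots are found by pointer jumping, and there is no congestion to analyze. One variance bound shows that the degrees of the roots suffice to estimate every PageRank. Under the same assumptions, and again with $O(\log^3 n)$ bits per link per round, the algorithm takes only $O(\log\log n)$ rounds.
\end{abstract}

\noindent{\bf Keywords:} PageRank, Distributed Algorithm, Coalescing Random Walks, Pointer Jumping

\section{Introduction}

PageRank \cite{BP98} scores the nodes of a network by how often they are visited by a random walk that occasionally restarts. A network can estimate these scores by simulating such walks, but a step-by-step simulation takes $\Theta(\log n/\eps)$ rounds, where $\eps$ is the reset probability. The main theorem of Das Sarma, Molla, Pandurangan and Upfal \cite[Theorem 4.6]{DMPU15} reduces this to $O(\sqrt{\log n}/\eps)$ rounds. It applies to undirected graphs, for constant $\eps$ and constant relative error, when nodes can communicate directly once they know each other's IDs.

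Their algorithm builds long walks out of short ones, as do the faster algorithms found later \cite{Luo19,LMOS20}. Walks that arrive at the same node each receive a continuation of their own. One must therefore arrange that every node has enough continuations, and that they can be delivered within the communication limits. We show that both tasks can be dropped. With a suitable estimator, all walks that reach a node at the same step may use the \emph{same} continuation.

\medskip
\noindent{\bf Our Contributions.}
We prove the guarantee of \cite[Theorem 4.6]{DMPU15}, in its model and under its assumptions, for a different algorithm (cf.\ Algorithm~\ref{alg} and Theorem~\ref{thm:main}). The proof has two parts.
\begin{itemize}
\item Each node makes one random choice per time step, whatever its degree. These choices define a forest, and pointer jumping finds its roots in $O(\log\log n)$ rounds. The bounds on time and message size hold for every outcome of the choices (cf.\ Lemma~\ref{lem:time}).
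\item Each node adds up the inverse degrees of the roots reached from its neighbors. This gives a nearly unbiased estimate of its PageRank. Although the summands can be strongly correlated, the variance is at most $1/\eps$ times the squared mean (cf.\ Lemma~\ref{lem:var}). Hence $O(\log n)$ independent forests suffice.
\end{itemize}
The only probabilistic tools are the law of total variance, Chebyshev's inequality and the union bound. Round bounds of order $\log\log n$ were already known in related models (cf.\ Section~\ref{sec:pr}). Our contribution is the short proof, and in particular the variance bound for merging walks.

\section{Background and Related Work}

\subsection{Distributed Computing Model}\label{sec:model}

We work in the model of \cite{DMPU15}. The network is a connected, unweighted, undirected graph $G=(V,E)$ with $n\ge 2$ nodes. We write $N(u)$ for the set of neighbors of $u$ and $d(u)$ for its degree. Nodes have distinct IDs of $O(\log n)$ bits. At the start, a node knows its own ID, the IDs of its neighbors, $n$, and the parameters of the problem.

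Time passes in synchronous rounds, and local computation costs nothing. In one round a node may send a message of $\polylog n$ bits to each node whose ID it knows, whether or not the two are adjacent. We call such a pair of nodes a \emph{link}. As in \cite{DMPU15}, the limit applies to each link separately, so a node may answer many other nodes in one round. Our algorithm makes use of this.

\subsection{PageRank}\label{sec:pr}

Let $Q$ be the transition matrix of the simple random walk, so that $Q(u,w)=1/d(u)$ for $w\in N(u)$ and $Q(u,w)=0$ otherwise. As in \cite{DMPU15}, the reset probability $\eps\in(0,1)$ is a fixed constant. The PageRank vector is the probability row vector $\pi$ with $\pi=\frac{\eps}{n}\mathbf{1}+(1-\eps)\pi Q$. Iterating this equation gives
\begin{equation}\label{eq:pr}
n\pi_v=\eps\sum_{t\ge 0}(1-\eps)^t\sum_{u\in V}Q^t(u,v).
\end{equation}
The term $t=0$ shows that $n\pi_v\ge\eps$. A vector $\tilde\pi$ is a \emph{$\delta$-approximation} of $\pi$ if $|\tilde\pi_v-\pi_v|\le\delta\pi_v$ for all $v$.

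The algorithm of \cite{DMPU15} counts the visits of independent walks, following \cite{ALNO07,BCG10}. Its analysis combines an exponential moment bound for these counts with five lemmas, which bound the demand for short walks and the cost of creating, stitching and retracing them. Luo \cite{Luo19} obtained $O(\log\log n)$ rounds in a congested clique model, using $d(v)$ walks from each node $v$ that are spread over the edges by random permutations. See \cite{Luo20,LWK22} for refinements. \L\k{a}cki, Mitrovi\'c, Onak and Sankowski \cite{LMOS20} obtained $O(\log\log n+\log(1/\eps))$ rounds for undirected graphs in the massively parallel model. They repeatedly double the length of independent walks, keeping a degree-proportional surplus of continuations at each level.

Several of our ingredients come from earlier work. Pointer jumping is classical \cite{Wyl79}. Fogaras and R\'acz \cite{FR05} used merging walks to estimate SimRank, and Bahmani, Chakrabarti and Xin \cite{BCX11} doubled walks with shared segments to estimate personalized PageRank. As explained in \cite[Section 1.2]{LMOS20}, counting visits of such walks does not give a small relative error: on a star, all the traffic from the center goes to a few leaves. Mitliagkas et al.\ \cite{MBDC15} analyzed correlated walks for the different goal of finding the nodes of high PageRank.

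We avoid the problem on the star by walking \emph{away} from the node of interest and recording the inverse degree of the endpoint. For independent walks, this estimator is due to Lofgren, Banerjee and Goel \cite{LBG15} and, in the plain form closest to ours, to Wang \cite{Wang24}. Bounding a variance one level at a time is also a familiar device in local PageRank estimation (e.g., \cite{WW23}), and our last step is the standard median of means (e.g., \cite{AMS99}). The proof below does not invoke a result from any of these papers.

\section{A Simple Distributed PageRank Algorithm (for Undirected Graphs)}

\subsection{Description of Our Algorithm}

Fix constants $\delta\in(0,1)$ and $c\ge1$. We aim for a $\delta$-approximation with probability at least $1-n^{-c}$. Let $r$ be the least odd integer with $r\ge(c+1)\log_2 n$, and put
\[
L=\left\lceil\frac1\eps\ln\frac{3n}{\eps\delta}\right\rceil,\qquad
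k=\left\lceil\frac{64}{\eps\delta^2}\right\rceil,\qquad K=kr.
\]
Both $L$ and $K$ are $O(\log n)$. The algorithm runs $K$ independent \emph{trials} side by side.

In one trial, each node $u$ owns $L$ \emph{cells} $(u,1),\dots,(u,L)$. The cell $(u,t)$ lies in \emph{layer} $t$. Each cell in layer $L$ points to itself. Each cell $(u,t)$ with $t<L$, independently of all others, points to itself with probability $\eps$, and otherwise points to $(w,t+1)$ for a uniformly random $w\in N(u)$. A cell that points to itself is a \emph{root}. Following pointers from any cell leads to a root in fewer than $L$ steps.

Let $X_t(u)=1/d(z)$, where $z$ owns the root reached from $(u,t)$. The trial's estimate of $n\pi_v$ is
\begin{equation}\label{eq:Z}
Z_v=\eps+(1-\eps)\sum_{u\in N(v)}X_1(u).
\end{equation}
In messages, a cell is named by its trial, its layer, and the ID and degree of its owner. A name takes $O(\log n)$ bits.

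\begin{algorithm}[H]
\caption{\sc Forest-PageRank}\label{alg}
\textbf{Input (for every node):} $n$, $\eps$, $\delta$ and $c$.\\
\textbf{Output:} An estimate $\tilde\pi_v$ at each node $v$.

\medskip
\textbf{Phase 1: (Sample $K$ forests)}
\begin{algorithmic}[1]
\STATE Each node tells its neighbors its degree.
\STATE Each node draws the pointer $p(x)$ of each of its $KL$ cells $x$, as described above.
\end{algorithmic}

\textbf{Phase 2: (Find the roots)}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,\lceil\log_2L\rceil$}
\STATE For every cell $x$, the owner of $x$ asks the owner of $p(x)$ for $p(p(x))$.
\STATE All queries are answered, and then every cell sets $p(x):=p(p(x))$.
\ENDFOR
\end{algorithmic}

\textbf{Phase 3: (Estimate)}
\begin{algorithmic}[1]
\STATE For each trial, each node $u$ sends its neighbors the name of $p((u,1))$.
\STATE Each node $v$ computes its $K$ values of $Z_v$ and averages them in $r$ groups of $k$. It outputs as $\tilde\pi_v$ the median of the $r$ averages, divided by $n$.
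\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We begin with the cost of the algorithm.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} computes the values $Z_v$ of all trials in $2\lceil\log_2L\rceil+2$ rounds, using messages of $O(KL\log n)$ bits.
\end{lemma}

\begin{proof}
After $j$ iterations of Phase 2, $p(x)$ is the cell reached from $x$ by following $2^j$ of the original pointers. So at the end of that phase $p(x)$ is the root reached from $x$, and the name of $p((u,1))$ determines $X_1(u)$. Each iteration takes two rounds, and the other two phases take one round each.

In an iteration, a node asks only $KL$ queries in total. It knows the IDs of the recipients from the names of its pointers, and it includes its own ID for the reply. A message from $u$ to $w$ contains either queries of $u$ or answers to queries of $w$, so it holds at most $KL$ names. A message in Phase 1 holds one degree, and a message in Phase 3 holds $K$ names.
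\end{proof}

We next consider the accuracy of one trial. The idea is that the weight of any single cell in $Z_v$ is at most one term of the series in \eqref{eq:pr}. Thus a cell can have a large effect on $Z_v$ only if $\pi_v$ is itself large.

\begin{lemma}\label{lem:var}
For every node $v$, the mean $\mu=\E[Z_v]$ satisfies
\[
|\mu-n\pi_v|\le n(1-\eps)^L\qquad\text{and}\qquad \Var(Z_v)\le\mu^2/\eps .
\]
\end{lemma}

\begin{proof}
For $t\ge0$ define
\[
a_t(u)=(1-\eps)^t\,d(u)\,Q^t(u,v),\qquad m_t=\sum_{u\in V}\frac{a_t(u)}{d(u)}.
\]
Then $m_0=1$ and $0\le m_t\le n(1-\eps)^t$, and \eqref{eq:pr} reads $n\pi_v=\eps\sum_{t\ge0}m_t$. From $Q^{t+1}=QQ^t$ we get
\begin{equation}\label{eq:key}
a_{t+1}(w)=(1-\eps)\sum_{u\in N(w)}\frac{a_t(u)}{d(u)}\;\le\; m_t .
\end{equation}
For $1\le t\le L$ put $W_t=\sum_u a_t(u)X_t(u)$. Since $a_1$ equals $1-\eps$ on $N(v)$ and $0$ elsewhere, $Z_v=\eps m_0+W_1$. Since all cells of layer $L$ are roots, $W_L=m_L$ is a constant.

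\smallskip
\emph{The mean.} Let $1\le t<L$, and condition on the choices $\F_t$ made in layers $t+1,\dots,L$. This fixes every $X_{t+1}(w)$. Now $X_t(u)$ depends only on the choice of the cell $(u,t)$. It equals $1/d(u)$ with probability $\eps$, and otherwise equals $X_{t+1}(w)$ for a uniform $w\in N(u)$. Hence
\begin{equation}\label{eq:step}
\E[W_t\mid\F_t]=\sum_u\frac{a_t(u)}{d(u)}\Big(\eps+(1-\eps)\sum_{w\in N(u)}X_{t+1}(w)\Big)=\eps m_t+W_{t+1}.
\end{equation}
For the last equality, exchange the two sums and apply the identity in \eqref{eq:key}. This uses that $G$ is undirected: $w\in N(u)$ exactly when $u\in N(w)$. Taking expectations in \eqref{eq:step} gives $\E[W_t]=\eps\sum_{s=t}^{L-1}m_s+m_L$, and so
\begin{equation}\label{eq:mean}
\mu=\eps\sum_{s=0}^{L-1}m_s+m_L\;\ge\;\E[W_t]\qquad(1\le t\le L).
\end{equation}
Therefore $\mu-n\pi_v=m_L-\eps\sum_{s\ge L}m_s$. This is a difference of two numbers in $[0,n(1-\eps)^L]$, which proves the first claim.

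\smallskip
\emph{The variance.} Again let $1\le t<L$. Given $\F_t$, the variables $X_t(u)$, $u\in V$, are independent. They lie in $[0,1]$, so the conditional variance of each is at most its conditional mean. Also $a_t(u)\le m_{t-1}$ by \eqref{eq:key}. Thus
\[
\Var(W_t\mid\F_t)\le\sum_u a_t(u)^2\,\E[X_t(u)\mid\F_t]\le m_{t-1}\,\E[W_t\mid\F_t].
\]
By the law of total variance, \eqref{eq:step} and \eqref{eq:mean},
\[
\Var(W_t)=\Var\big(\E[W_t\mid\F_t]\big)+\E\big[\Var(W_t\mid\F_t)\big]\le\Var(W_{t+1})+m_{t-1}\,\mu .
\]
We sum this over $t=1,\dots,L-1$. Since $\Var(W_L)=0$, one more use of \eqref{eq:mean} gives
\[
\Var(Z_v)=\Var(W_1)\le\mu\sum_{t=1}^{L-1}m_{t-1}\le\mu^2/\eps. \qedhere
\]
\end{proof}

The two lemmas now give the main result.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $c\ge1$ be constants. On every undirected network in the model of Section~\ref{sec:model}, {\sc Forest-PageRank} outputs a $\delta$-approximation of the PageRank vector with probability at least $1-n^{-c}$. It always sends $O(\log^3n)$ bits per link per round, and it stops after $O(\log\log n+\log(1/\eps))$ rounds. In particular, it stops after $O(\sqrt{\log n}/\eps)$ rounds.
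\end{theorem}

\begin{proof}
The bounds on rounds and message size follow from Lemma~\ref{lem:time} and the values of $K$ and $L$.

Fix a node $v$ and let $\mu=\E[Z_v]$. Call a group of $k$ trials \emph{bad} if its average differs from $\mu$ by more than $\delta\mu/2$. By Lemma~\ref{lem:var} and Chebyshev's inequality, a group is bad with probability at most $4/(k\eps\delta^2)\le1/16$. The groups are independent, so more than half of them are bad with probability at most $2^r\,16^{-r/2}=2^{-r}\le n^{-c-1}$. Otherwise the median $n\tilde\pi_v$ is within $\delta\mu/2$ of $\mu$.

By Lemma~\ref{lem:var} and the choice of $L$, we also have $|\mu-n\pi_v|\le\eps\delta/3\le(\delta/3)\,n\pi_v$. So, except with probability at most $n^{-c-1}$,
\[
|\tilde\pi_v-\pi_v|\le\frac\delta2\Big(1+\frac\delta3\Big)\pi_v+\frac\delta3\,\pi_v\le\delta\pi_v .
\]
A union bound over the $n$ nodes completes the proof.
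\end{proof}

As in \cite{DMPU15}, the $O$-notation hides constants that depend on $\eps$ and $\delta$. Explicitly, for $\eps,\delta\ge1/n$ our messages have $O(\eps^{-2}\delta^{-2}\log^3n)$ bits. If each link is limited to exactly $\log^3 n$ bits, splitting the messages multiplies the number of rounds by $O(\eps^{-2}\delta^{-2})$. For fixed $\eps$ and $\delta$ the total is still $o(\sqrt{\log n}/\eps)$. The accuracy analysis never uses that $\eps$ and $\delta$ are constants. They may therefore be as small as $1/\polylog n$, with $O(\log\log n)$ rounds and messages of $\polylog n$ bits.

\section{Conclusion}

On an undirected graph, walks that merge whenever they meet are enough to estimate all PageRanks to a small relative error. This replaces the supplying, stitching and retracing of walks in \cite{DMPU15} by pointer jumping, and it reduces the analysis to one variance recursion. Lemma~\ref{lem:time} relies on bandwidth being limited per link rather than per node, and Lemma~\ref{lem:var} relies on the graph being undirected. It would be interesting to find an equally short argument for a sublogarithmic number of rounds on directed graphs.

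\end{document}
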